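\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\z}{\boldsymbol z}
\newcommand{\rr}{\boldsymbol r}
\newcommand{\y}{\boldsymbol y}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\Dh}{\widehat{\mathcal D}}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{One ADMM Iteration per Time Step Suffices for\\ Constrained Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Embedded model predictive control (MPC) often runs a fixed number of iterations of the alternating direction method of multipliers (ADMM) per time step. Existing closed-loop guarantees with active constraints require this number to exceed a threshold. This paper shows that one iteration is enough, provided that the warm start is shifted and the penalty varies suitably along the horizon. Each time step then costs one unconstrained linear quadratic solve and one projection per stage. For every stabilizable plant, every horizon $N\ge2$ and arbitrary time-varying convex constraints, the closed loop is globally incrementally input-to-state stable, with a gain that depends only on the plant and its cost weights. It follows the infinite-horizon constrained optimum with root-mean-square error $O(1/N)$ and peak error $O(1/\sqrt N)$. No controller with the same preview has a better worst-case order, however much it computes. Under strict feasibility, a tightening of order $1/N$ plus the disturbance bound enforces hard state and input constraints at all times.
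\end{abstract}

\section{Introduction}
A model predictive controller on a small processor rarely has time to solve its optimal control problem. A common remedy is to split the problem by ADMM into a linear quadratic regulator (LQR) step and a projection step \cite{odonoghue,tinympc}, and to stop after $\ell$ iterations. The plant and the unfinished solver then form one nonlinear system. In this work we ask how large $\ell$ must be for this system to be stable, safe and nearly optimal, and we show that $\ell=1$ suffices.

Our starting point is the work of Srikanthan, Karapetyan, Kumar and Matni \cite{source}. They prove local asymptotic stability and recursive feasibility for $\ell\ge\ell^\star$, where $\ell^\star$ depends on the condition number of the condensed problem and on a Lipschitz constant of its solution map. With state constraints, their projection step is a quadratic program that couples all stages. They name tighter iteration bounds and reference tracking as open directions. Sufficiently many iterations, or a stopping test, are also required in \cite{liao,zanelli,shi,leeuwen}. Schulze Darup and Book \cite{darup} show that one ADMM iteration with a small penalty is stabilizing in the region where no constraint is active. Stability for any iteration count is known for descent methods, which keep their iterates feasible or relax the constraints by barriers \cite{scokaert,vanparys,feller}. ADMM iterates, however, do not satisfy the dynamics and the constraints together, and they need not decrease the cost.

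On the performance side, Li, Chen and Li \cite{lichenli}, building on \cite{liquli}, show that look-ahead can be converted into gradient iterations with nearly optimal regret. That idea underlies our result, but their analysis concerns smooth problems without constraints or disturbances. The regret bounds of Lin et al.\ \cite{lin} allow constraints, but assume exact solves and decaying sensitivity of the solution.

We keep the standard splitting, shift the warm start, and use a penalty that is small at both ends of the horizon and of order $N$ in the middle. Our contributions are the following.
\begin{enumerate}
\item With one iteration per time step, the closed loop is globally incrementally input-to-state stable (ISS), uniformly in the horizon and in the constraints (Theorem~\ref{thm:iss}). For regulation it is globally exponentially stable (Corollary~\ref{cor:reg}).
\item For time-varying references and constraints, the closed loop follows the optimum computed with knowledge of the entire future. The error is $O(1/N)$ in root mean square and $O(1/\sqrt N)$ at every time (Theorem~\ref{thm:main}), and both orders are optimal among all controllers with preview $N$.
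\item The constraint violation is $O(1/N)$ at every time. After a matching tightening, hard constraints hold from every strictly feasible initial state (Corollary~\ref{cor:hard}).
\end{enumerate}
We use no polyhedrality, no independence of active constraints, no Lipschitz solution map and no convergence rate for ADMM. The proofs are dissipation inequalities in which every stage of the plan carries its own energy. They draw on the view of ADMM as a feedback system \cite{nishihara}, on acceleration by growing step sizes \cite{cp}, and on the moving comparison points used in last-iterate bounds \cite{zamani}. Tightening for inexact solvers is standard; see, e.g., \cite{rubagotti}.

\textbf{Notation:} The indicator function of $\Z$ is $\mathbb I_{\Z}$, the conjugate of $g$ is $g^*$, and $\|x\|_P^2=x^\top Px$. A \emph{weight} $b=(b_i)$ is a sequence of nonnegative scalars. It acts on block vectors by $(b\xi)_i=b_i\xi_i$, and $\|\xi\|_b^2=\sum_ib_i\|\xi_i\|^2$. We write $(\nabla b)_i=b_i-b_{i-1}$ and $[b,M]=bM-Mb$. The positive constants $C$ and $\sigma$ may change from line to line and depend only on the normalized pair $(A,B)$ introduced below, while $C_\eps$ may also depend on the penalty parameter $\eps$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

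\section{Problem Formulation}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t:=(x_t,u_t)\in\mathbb R^{n+m},
\end{equation}
with an unknown disturbance $\|w_t\|\le\bar w$. By a \emph{trajectory} we mean a solution with $w=0$. Given cost matrices $Q,R\succ0$, we use $Q^{1/2}x$ and $R^{1/2}u$ as coordinates throughout, including inside ADMM. The stage cost is then
\[
L_t(z)=\tfrac12\|z\|^2+g_t(z).
\]
The main example is constrained tracking,
\begin{equation}\label{eq:track}
g_t(z)=\mathbb I_{\Z_t}(z)-\ip{z_t^{\rm ref}}{z}.
\end{equation}
The regulation problem of \cite{source} is the case $\Z_t=\mathcal X\times\mathcal U$, $z^{\rm ref}_t=0$. At time $t$ the controller measures $x_t$ and knows the costs up to $g_{t+N-1}$, where $N\ge2$.

\begin{assumption}\label{as:1}
The pair $(A,B)$ is stabilizable, and every $g_t$ is closed, proper and convex.
\end{assumption}

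\begin{assumption}\label{as:2}
There are a trajectory $z^\star$ and costates $\lambda_t$ such that, for all $t\geq 0$, $\|z_t^\star\|+\|\lambda_t\|\le Y$ and
\begin{equation}\label{eq:kkt}
y^\star_t:=p_t^\star-z_t^\star\in\partial g_t(z_t^\star),\qquad p^\star_t:=(\lambda_t-A^\top\lambda_{t+1},\,-B^\top\lambda_{t+1}).
\end{equation}
\end{assumption}
These are the optimality conditions of the infinite-horizon problem started at $x_0^\star$, which we allow to differ from $x_0$. Lemma~\ref{lem:slater} derives them from strict feasibility.

Let $P\succeq I$ be the stabilizing solution of the Riccati equation $P=I+A^\top PA-K^\top\Lambda K$, where $\Lambda=I+B^\top PB$ and $K=\Lambda^{-1}B^\top PA$. Put $A_K=A-BK$ and $\bar B=B\Lambda^{-1/2}$.

\subsection{Single-Iteration ADMM-MPC}
For a parameter $\eps>0$, stage $i$ of the horizon receives the penalty
\begin{equation}\label{eq:rho}
\rho_i=\eps\Big(1+\frac{i^2}{N}\Big)\Big(1-\frac iN\Big)^2,\qquad 0\le i\le N.
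\end{equation}
A \emph{plan from $x$} is a vector $\z$ with blocks $\z_i=(\xi_i,\nu_i)$ for $i<N$ and $\z_N=P^{1/2}\xi_N$, where $\xi_0=x$ and $\xi_{i+1}=A\xi_i+B\nu_i$. The optimizer stores pairs $(\rr_i,\y_i)$ for $i<N$. At time $t$ it performs one ADMM iteration,
\begin{subequations}\label{eq:admm}
\begin{align}
\z&=\argmin_{\text{plans from }x_t}\ \tfrac12\|\z\|^2+\sum_{i<N}\Big(\ip{\y_i}{\z_i}+\frac{\rho_i}2\|\z_i-\rr_i\|^2\Big),\label{eq:lqr}\\
\rr_i^+&=\argmin_r\ g_{t+i}(r)-\ip{\y_i}{r}+\frac{\rho_i}2\|\z_i-r\|^2,\label{eq:prox}\\
\y_i^+&=\y_i+\rho_i(\z_i-\rr_i^+),
\end{align}
\end{subequations}
and applies the first input of the plan, so that $z_t=\z_0$. Throughout, a prime denotes the value at time $t+1$. The warm start is
\begin{equation}\label{eq:warm}
(\rr'_i,\y'_i)=(\rr^+_{i+1},\y^+_{i+1})\quad(i\le N-2),\qquad \rr'_{N-1}=-\y'_{N-1}=\argmin_r L_{t+N}(r).
\end{equation}
The last pair is computed at time $t+1$, once $g_{t+N}$ is known. Step \eqref{eq:lqr} takes $O(N)$ operations with precomputed Riccati gains. In the case \eqref{eq:track}, step \eqref{eq:prox} is a projection onto $\Z_{t+i}$ and does not involve the dynamics.

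The initial pairs may be any that satisfy $\y_i\in\partial g_i(\rr_i)$. Then $\y_i\in\partial g_{t+i}(\rr_i)$ and $\y_i^+\in\partial g_{t+i}(\rr_i^+)$ at all times. Define the residuals $s_i=\z_i-\rr_i$ and $v_i=\z_i-\rr_i^+$, and set $s_N=v_N=\y_N=0$. Monotonicity of $\partial g_{t+i}$ gives $\ip{s_i-v_i}{v_i}\ge0$, that is,
\begin{equation}\label{eq:firm}
\|v_i\|^2+\|s_i-v_i\|^2\le\|s_i\|^2 .
\end{equation}

\section{Properties of the Optimal Solution}
In this section we describe the benchmark $z^\star$, the accuracy with which any controller can follow it, and the structure of the LQR step. For every trajectory $(\xi_t,\nu_t)$,
\begin{equation}\label{eq:tel}
\ip{p^\star_t}{(\xi_t,\nu_t)}=\ip{\lambda_t}{\xi_t}-\ip{\lambda_{t+1}}{\xi_{t+1}}.
\end{equation}
The first lemma shows that $z^\star$ is the unique infinite-horizon optimum.

\begin{lemma}\label{lem:opt}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and let $z\neq z^\star$ be a trajectory from $x_0^\star$. Then $\sum_{t<T}(L_t(z_t)-L_t(z_t^\star))$ is at least $-CY^2$ for all $T$, and has a positive lower limit as $T\to\infty$.
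\end{lemma}
\begin{proof}
We have $p_t^\star\in\partial L_t(z_t^\star)$. By strong convexity and \eqref{eq:tel}, the sum is at least
$\frac12\sum_{t<T}\|z_t-z_t^\star\|^2-\ip{\lambda_T}{x_T-x_T^\star}$.
Since $\|x_T-x_T^\star\|\lesssim\|z_{T-1}-z^\star_{T-1}\|$, this is at least $\frac12\sum_{t<T-1}\|z_t-z_t^\star\|^2-CY^2$. If the series diverges we are done. If it converges, the boundary term tends to zero.
\end{proof}

\begin{lemma}\label{lem:slater}
Consider \eqref{eq:track} under Assumption~\ref{as:1}, with all $\Z_t$ and $z^{\rm ref}_t$ in the ball of radius $D$ about the origin. Suppose there is a trajectory $z^\circ$ from $x_0$ such that every $\Z_t$ contains the ball of radius $\delta>0$ about $z_t^\circ$. Then Assumption~\ref{as:2} holds with $x_0^\star=x_0$ and $Y\lesssim D^3/\delta^2$.
\end{lemma}

The next result is the yardstick for our scheme. It applies in particular to exact MPC with any terminal ingredients.

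\begin{proposition}\label{prop:lower}
Let $B\ne0$, $x_0=0$, $w=0$ and $Y>0$. Take any deterministic controller that computes $u_t$ from $x_0,\dots,x_t$ and $g_0,\dots,g_{t+N-1}$, whether or not it respects the constraints. There is a problem \eqref{eq:track} satisfying Assumption~\ref{as:2} with $x_0^\star=0$ on which
\[
\liminf_{T\to\infty}\Big(\frac1T\sum_{t<T}\|z_t-z_t^\star\|^2\Big)^{1/2}\ge\frac{\sigma Y}N,\qquad \limsup_{t\to\infty}\|z_t-z_t^\star\|\ge\frac{\sigma Y}{\sqrt N}.
\]
\end{proposition}
Lemma~\ref{lem:slater} and Proposition~\ref{prop:lower} are proved in Appendices~\ref{app:slater} and~\ref{app:lower}.

We turn to the LQR step. Completing the square gives
\begin{equation}\label{eq:square}
\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|\Lambda^{1/2}(u+Kx)\|^2 .
\end{equation}
Parametrize plans by $c_i=\Lambda^{1/2}(\nu_i+K\xi_i)$, so that $\z=\Phi x+\Gamma c$. Summing \eqref{eq:square} gives $\|\z\|^2=\|x\|_P^2+\|c\|^2$. Hence $\Gamma^\top\Gamma=I$, $\Gamma^\top\Phi=0$, and $\Pi:=\Gamma\Gamma^\top$ is the orthogonal projection onto the plans from $0$. The optimality condition of \eqref{eq:lqr} is
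\begin{equation}\label{eq:plan}
\z=\Phi x_t-\Pi(\y+\rho s).
\end{equation}
Apart from its terminal row, $\Gamma$ is block lower triangular and Toeplitz. With $S$ the left shift filled with zeros, this gives
\begin{equation}\label{eq:shift}
\Gamma^\top S\xi=S\Gamma^\top\xi\ \text{ if }\xi_N=0,\qquad
(\Phi x+\Gamma c)_{i+1}=\big(\Phi(A_Kx+\bar Bc_0)+\Gamma Sc\big)_i\ \text{ if }i\le N-2 .
\end{equation}
Every plan $e$ also satisfies
\begin{equation}\label{eq:term}
\|e_N\|\lesssim\|e_{N-1}\|.
\end{equation}

Call a positive weight $\pi$ \emph{tempered} if $\pi_i/\pi_j\le(1+|i-j|)^k$ for an absolute constant $k$. Products, fixed real powers and positive multiples of tempered weights are tempered. The following standard localization estimate says that $\Pi$ almost commutes with slowly varying weights.

\begin{lemma}\label{lem:loc}
Let $\pi,\hat\pi$ be tempered, let $b$ be a weight, and let $M\in\{\Gamma,\Gamma^\top,\Pi\}$.
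\begin{enumerate}
\item[(a)] $\|\pi M\xi\|\lesssim\|\pi\xi\|$ and $\|\pi\Phi x\|\lesssim\pi_0\|x\|$.
\item[(b)] If $|\nabla b|\lesssim\hat\pi$, then $\|\pi[b,M]\xi\|\lesssim\|\pi\hat\pi\xi\|$.
\item[(c)] If $|\nabla b|\lesssim\pi\hat\pi$ and $\Pi e=e$, then $|\ip{be}{(I-\Pi)\xi}|\lesssim\|\pi e\|\,\|\hat\pi\xi\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $A_K$ is Schur stable, $\|M_{ij}\|\lesssim\gamma^{|i-j|}$ and $\|\Phi_i\|\lesssim\gamma^i$ for some $\gamma\in(0,1)$ that depends only on $(A,B)$. The blocks of $\pi M\pi^{-1}$ and of $\pi[b,M](\pi\hat\pi)^{-1}$ are therefore bounded by $\gamma^{|i-j|}$ times a fixed polynomial in $|i-j|$. Their row and column sums are bounded, so Schur's test gives the bounds on $M$. The bound on $\Phi$ follows by direct summation. For (c), use $(I-\Pi)be=[b,\Pi]e$ and apply (b) with the outer weight $1/\hat\pi$.
\end{proof}

\section{Closed-loop Analysis}
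In this section we prove three dissipation inequalities, which control the disturbance response, the distance to the optimum and the ADMM residual. We then combine them. We use the tempered weights
\[
h_i=i+4,\qquad\chi_i=1+i^2/N,\qquad\tau_i=\max\{1-i/N,\,1/N\},
\]
and the weight $\theta_i=e^{16i/N}\asymp1$. Thus $\rho_i=\eps\chi_i\tau_i^2$ for $i<N$, and
\begin{equation}\label{eq:rhofacts}
\chi\le h\lesssim N,\qquad|\nabla\rho|\lesssim\eps\chi\tau/h\le\eps,\qquad\tfrac14\le\rho_{i+1}/\rho_i\le4\quad(i\le N-2).
\end{equation}
All results below hold for $0<\eps\le\eps_0$, where \emph{$\eps_0\le1/8$ depends only on $(A,B)$}. We decrease $\eps_0$ finitely many times in the proofs.

\begin{theorem}\label{thm:iss}
Let Assumption~\ref{as:1} hold. Any two closed-loop solutions with the same costs and the same initial optimizer state satisfy
\[
\|z_t-\tilde z_t\|\le C\Big(\frac{\|x_0-\tilde x_0\|}{(1+t)^2}+\sum_{k<t}\frac{\|w_k-\tilde w_k\|}{(t-k)^2}\Big).
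\]
\end{theorem}
\begin{proof}
Two solutions that differ only in $w_k$ have the same optimizer state at time $k+1$. Changing the disturbances one at a time, it therefore suffices to treat $w=\tilde w$.

Let all vectors denote differences between the two solutions. Then $\rr_{N-1}=\y_{N-1}=0$ and $\ip{\rr_i^+}{\y_i^+}\ge0$. Moreover $\z=\Phi x+e$, with $e=-\Pi d$ and $d=\y+\rho s$. Expanding the squared norms in $\y_i^++\rho_i\rr_i^+=\y_i+\rho_i\z_i$ gives
\[
\|\y_i^+\|^2+\rho_i^2\|\rr_i^+\|^2\le\|\y_i\|^2+\rho_i^2\|\rr_i\|^2-\rho_i^2\|s_i\|^2+2\rho_i\ip{d_i}{\z_i}.
\]
Let $T=t+t_1$ with $t_1\ge4$, let $\vartheta_i=(T+i)^4$, and define
$U=\sum_{i\le N-2}\vartheta_ih_{i+1}(\|\y_i\|^2+\rho_{i+1}^2\|\rr_i\|^2)$.
Since $\vartheta_i'=\vartheta_{i+1}$,
\[
U'-U\le-\|\y\|_\vartheta^2+\sum_{i<N}\vartheta_ih_i\big[(\rho_i^2-\rho_{i+1}^2)\|\rr_i\|^2-\rho_i^2\|s_i\|^2\big]+2\ip{\vartheta h\rho d}{\z}.
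\]
For $i\le N-2$, \eqref{eq:rhofacts} gives $\rho_i^2-\rho_{i+1}^2\le\min\{\frac{15}{16}\rho_i^2,C\eps\rho_i\}$. Also $\|\rr_i\|^2\le\frac{17}{16}\|s_i\|^2+17\|\z_i\|^2$. The bracket is thus at most $C\eps\rho_i\|\z_i\|^2-\rho_i^2\|s_i\|^2/256$. As $h\ge4$,
\[
U'-U\le-\tfrac1{128}\|d\|_\vartheta^2+C\eps\|\z\|^2_{\vartheta h\rho}+2\ip{\vartheta h\rho d}{\Phi x+e}.
\]
We have $d=(I-\Pi)d-e$ and $|\nabla(\vartheta h\rho)|\lesssim\eps\vartheta\chi\tau\le(\eps\vartheta h\chi\tau^2)^{1/2}(\eps\vartheta)^{1/2}$. Lemma~\ref{lem:loc}(c) and \eqref{eq:term} yield
\[
\ip{\vartheta h\rho d}{e}\le-\|e\|^2_{\vartheta h\rho}+C\sqrt\eps\,\|e\|_{\vartheta h\rho}\|d\|_\vartheta .
\]
By Lemma~\ref{lem:loc}(a), $\|\Phi x\|^2_{\vartheta h\rho}\lesssim\eps T^4\|x\|^2$ and $|\ip{\vartheta h\rho d}{\Phi x}|\lesssim\eps T^2\|x\|\|d\|_\vartheta$. Hence, for small $\eps$,
\[
U'\le U-\tfrac1{256}\|d\|_\vartheta^2+C\eps T^4\|x\|^2 .
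\]
For the plant, $c_0=-(\Gamma^\top d)_0$ satisfies $T^4\|c_0\|^2\lesssim\|d\|_\vartheta^2$. Choose $t_1$ so that $((T+1)^4-T^4)\|P\|\le T^4/2$ for all $T\ge t_1$. Then \eqref{eq:square} gives
\[
(T+1)^4\|x'\|_P^2\le T^4\|x\|_P^2-\tfrac12T^4\|\z_0\|^2+C\|d\|_\vartheta^2 .
\]
Multiply this by a constant $\alpha$ with $C\alpha\le1/256$, and then take $\eps$ small relative to $\alpha$. The quantity $U+\alpha T^4\|x\|_P^2$ decreases at each step by at least $\alpha T^4\|\z_0\|^2/4$. Its initial value is $\alpha t_1^4\|x_0-\tilde x_0\|_P^2$, which proves the claim.
\end{proof}

We may now set $w=0$ and compare the closed loop with the optimum. Define the initial error by
\[
\Delta_0^2=\|x_0-x_0^\star\|^2+\sum_{i<N}\big(\|\rr_i-z_i^\star\|^2+\|\y_i-y_i^\star\|^2\big)\Big|_{t=0}.
\]
In \emph{error coordinates} we subtract $x_t^\star$ from $x_t$, the plan formed by $z^\star$ from $\z$, $z^\star_{t+i}$ from $\rr_i,\rr_i^+$, and $y^\star_{t+i}$ from $\y_i,\y_i^+$. The residuals do not change. By \eqref{eq:tel}, $\Pi$ annihilates $(p_t^\star,\dots,p^\star_{t+N-1},P^{-1/2}\lambda_{t+N})$. Thus \eqref{eq:plan} becomes
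\begin{equation}\label{eq:errplan}
\z=\Phi x-\Pi(\y+\rho s-o),
\end{equation}
where $o$ has the single nonzero block $o_N=P^{-1/2}\lambda_{t+N}-P^{1/2}x^\star_{t+N}$, and $\|o\|\lesssim Y$.

Strong convexity gives $\|\argmin L_t-z_t^\star\|\le\|p_t^\star\|$. So the pair appended in \eqref{eq:warm} has norm at most $CY$ in either system of coordinates. We use only this bound, the subgradient relation, and the fact that the pair does not depend on the state.

The next theorem is the central estimate.

\begin{theorem}\label{thm:diss}
Let Assumptions \ref{as:1}--\ref{as:2} hold and $w=0$. There are numbers $V_t\ge0$ and $\D_t$, with $V_0\le C_\eps\Delta_0^2$, such that at every time $t$
\begin{gather}
\D_t\ge\|z_t-z_t^\star\|^2+\eps\sum_{N/2\le i<N}\tau_i^4\|s_i\|^2,\label{eq:Dlow}\\
V_{t+1}+\sigma\D_t\le e^{-\sigma/N}V_t+C_\eps Y^2/N^2.\label{eq:diss}
\end{gather}
\end{theorem}
\begin{proof}
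We work in error coordinates and drop the time index.

\emph{Step 1: weights and storage function.} For $i<N$ let
\[
\beta=\frac{4\tau^2}h\le 1,\qquad\kappa=\theta\beta,\qquad a=\frac{\kappa}{1-\rho\beta},\qquad\mu=a\rho,\qquad\omega=\frac\kappa\rho=\frac{4\theta}{\eps h\chi},
\]
and let all five weights vanish at $i=N$. Note that $\rho\beta\le4\eps$ and $a-\kappa=\mu\beta$. For $i<N$ we have $a\asymp\tau^2/h$, $\mu\asymp\eps\chi\tau^4/h\le\eps$ and $\omega\ge1/(\eps h^2)$. Put $\tilde\mu_i=\min\{\mu_i,\mu_{i+1}h_i/h_{i+1}\}$ for $i\le N-2$, and $\tilde\mu_i=\mu_i$ otherwise. Appendix~\ref{app:weights} verifies that, for an absolute $\sigma_0\in(0,1)$,
\begin{gather}
|\nabla\beta|+|\nabla a|\lesssim\tau/h^2,\qquad|\nabla\mu|\lesssim\eps\tau^2/h,\qquad\mu-\tilde\mu\le\min\{(1-\sigma_0)\mu,\,C\eps a\},\label{eq:w1}\\
(1-\beta_i)^2\omega_{i-1}\le\Big(1-\frac1{2h_i}\Big)\omega_i\qquad(1\le i<N).\label{eq:w2}
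\end{gather}

For the analysis only, we introduce a running average $\bar y$ of the dual errors. It starts at zero and obeys
\[
\bar y^+=\bar y+\beta\eta,\qquad\eta:=\y^+-\bar y,\qquad\bar y'=S\bar y^+,
\]
with zero terminal blocks. It generates the comparison plan $\bar z=\Phi x-\Gamma\bar c$, where $\bar c=\Gamma^\top\bar y$. The function
\[
\hat g_t(y)=g_t^*(y_t^\star+y)-g_t^*(y_t^\star)-\ip{z_t^\star}y
\]
is convex and nonnegative, vanishes at $0$, and satisfies $\rr_i^+\in\partial\hat g_{t+i}(\y_i^+)$. Define
\begin{align*}
G&=\sum_{i<N}\theta_i\big(\tfrac12\|\bar c_i\|^2+\hat g_{t+i}(\bar y_i)\big),\\
V&=G+\tfrac12\|\y-\bar y\|_\omega^2+\tfrac12\|\rr-\bar z\|_{\tilde\mu}^2+\tfrac18\|x\|_P^2 .
\end{align*}
By convexity and induction, $G$ is finite. Initially $G=0$, so $V_0\le C_\eps\Delta_0^2$.

Let $\bar c^+$, $\bar z^+$ and $G^+$ be formed from $\bar y^+$ in place of $\bar y$. Set
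\[
e=\z-\bar z,\qquad q=\Pi\beta\eta=\bar z-\bar z^+,\qquad f=\rr-\bar z=e-s,\qquad f^+=\rr^+-\bar z^+=e-v+q,
\]
the last two for $i<N$. By \eqref{eq:errplan},
\begin{equation}\label{eq:ed}
e=-\Pi d,\qquad d:=\eta+\rho(s-v)-o,\qquad p:=e+d=(I-\Pi)d .
\end{equation}
Finally, let
\[
\D=\|\z_0\|^2+\|e\|_a^2+\|s\|_\mu^2+\|\eta\|^2_{\omega/h}+G^+/N,\qquad E=\frac{Y^2}{\eps N^2},\qquad\Dh=\D+E .
\]
For $N/2\le i<N$ we have $\chi_i\ge h_i/4$ and so $\mu_i\ge\eps\tau_i^4$. This proves \eqref{eq:Dlow}.

\emph{Step 2: small terms.} We have $h^{-3}\le\eps\omega/h$ and $\rho^2h^{-3}\lesssim\eps\mu$ for $i<N$. By \eqref{eq:firm}, \eqref{eq:term} and Lemma~\ref{lem:loc}(a),
\begin{equation}\label{eq:small}
\|h^{-3/2}\xi\|^2\lesssim\eps\Dh\quad\text{for }\xi\in\{\eta,d,e,p\},\qquad\|\tau h^{-1/2}e\|^2\lesssim\D .
\end{equation}
By \eqref{eq:ed}, $q=-[\beta,\Pi]p-\Pi\beta e-\Pi\beta\rho(s-v)$. The squared norms of the first and third terms are $\lesssim\eps\Dh$, by Lemma~\ref{lem:loc}(b) and by $\beta^2\rho^2\lesssim\eps\mu$. For the second, $\|\beta e\|^2\lesssim\|\tau h^{-1/2}e\|\,\|h^{-3/2}e\|$. Hence
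\begin{equation}\label{eq:q}
\|q\|^2\lesssim\sqrt\eps\,\Dh .
\end{equation}

\emph{Step 3: the iteration.} Convexity gives $\hat g_{t+i}(\bar y_i^+)-\hat g_{t+i}(\bar y_i)\le\beta_i\ip{\rr_i^+}{\eta_i}$. Expand the quadratic part of $G$, using $\|\bar c^+-\bar c\|=\|q\|$ and $\rr^++\Gamma\bar c=e-v+\Phi x$ for $i<N$. This gives
\[
G^+-G\le\ip{\kappa(e-v)}\eta+\ip{\kappa\Phi x}\eta-\ip{[\theta,\Gamma]\bar c}{\beta\eta}+C\|q\|^2 .
\]
Since $|\nabla\theta|\lesssim1/N$, Lemma~\ref{lem:loc} bounds the two middle terms by $C(\|x\|+N^{-1/2}\|\bar c\|)\|h^{-3/2}\eta\|$. As $\|\bar c\|\le\|\bar c^+\|+\|q\|$, we obtain
\begin{equation}\label{eq:G}
G^+-G\le\ip{\kappa(e-v)}\eta+C\sqrt\eps\,\Dh .
\end{equation}
We evaluate the inner product exactly. First, $\y-\bar y=\eta-\rho v$ gives
\[
2\ip{\kappa v}\eta=\|\eta\|_\omega^2-\|\y-\bar y\|_\omega^2+\|v\|^2_{\kappa\rho}.
\]
Second, use $\kappa=a-\mu\beta$, together with $\eta=p-e-\rho(s-v)$ and $f^+-f=s-v+q$ for $i<N$. Then
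\[
\ip{\kappa e}\eta=-\|e\|_a^2-\ip{\mu e}{f^+-f}+\mathcal R,\qquad\mathcal R:=\ip{ae}{(I-\Pi)d}-\ip{\mu e}{(I-\Pi)\beta\eta}.
\]
Third, $e-f=s$ and $e-f^+=v-q$ give
\[
-2\ip{\mu e}{f^+-f}=\|f\|_\mu^2-\|f^+\|_\mu^2-\|s\|_\mu^2+\|v-q\|_\mu^2 .
\]
Three remainders must be estimated. By Lemma~\ref{lem:loc}(c), \eqref{eq:w1} and \eqref{eq:small},
\[
|\mathcal R|\lesssim\|\tau h^{-1/2}e\|\big(\|h^{-3/2}d\|+\eps\|h^{-3/2}\eta\|\big)\lesssim\sqrt\eps\,\Dh .
\]
Since $\mu-\kappa\rho=\mu\rho\beta\le4\eps\mu$ and $\mu\lesssim\eps$, \eqref{eq:firm} and \eqref{eq:q} give $\|v-q\|_\mu^2-\|v\|_{\kappa\rho}^2\lesssim\sqrt\eps\,\Dh$. Lastly, by Young's inequality and \eqref{eq:w1},
\[
\|f\|^2_{\mu-\tilde\mu}\le(1+\sigma_0^{-1})\|e\|^2_{\mu-\tilde\mu}+(1+\sigma_0)\|s\|^2_{\mu-\tilde\mu}\le C\eps\D+(1-\sigma_0^2)\|s\|_\mu^2 .
\]
Substituting all of this into \eqref{eq:G} yields
\begin{equation}\label{eq:iter}
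G^++\tfrac12\|\eta\|_\omega^2+\tfrac12\|f^+\|_\mu^2+\tfrac18\|x\|_P^2\le V-\|e\|_a^2-\tfrac12\sigma_0^2\|s\|_\mu^2+C\sqrt\eps\,\Dh .
\end{equation}

\emph{Step 4: the shift.} We compare each term of $V'$ with the corresponding term on the left of \eqref{eq:iter}. By \eqref{eq:shift}, $\bar c'=S\bar c^+$. So $G'$ is obtained from $G^+$ by deleting the term $i=0$ and multiplying by $e^{-16/N}$. Therefore
\begin{equation}\label{eq:s1}
G'\le G^+-\tfrac1{2N}G^+-\tfrac14\|\bar c_0^+\|^2 .
\end{equation}
Next, $(\y'-\bar y')_i=(1-\beta_{i+1})\eta_{i+1}$ for $i\le N-2$, and $\omega_{N-1}\lesssim1/(\eps N^2)$. By \eqref{eq:w2},
\begin{equation}\label{eq:s2}
\|\y'-\bar y'\|_\omega^2\le\|\eta\|_\omega^2-\tfrac12\|\eta\|^2_{\omega/h}+CE .
\end{equation}
The applied input has $c_0=(\Gamma^\top\z)_0=\iota-\bar c_0^+$, where $\iota=(\Gamma^\top(e+\beta\eta))_0$. Lemma~\ref{lem:loc}(a) and \eqref{eq:small} give $\|\iota\|^2\lesssim\eps\Dh$. By \eqref{eq:square},
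\begin{equation}\label{eq:s3}
\|x'\|_P^2\le\|x\|_P^2-\|\z_0\|^2+2\|\bar c_0^+\|^2+C\eps\Dh .
\end{equation}
For $i\le N-2$, \eqref{eq:shift} gives $f_i'=f_{i+1}^+-(\Phi\bar B\iota)_i$. Young's inequality with the factor $1+1/h_i=h_{i+1}/h_i$ then gives
\[
\tilde\mu_i\|f_i'\|^2\le\mu_{i+1}\|f^+_{i+1}\|^2+C\eps h_i\|(\Phi\bar B\iota)_i\|^2 .
\]
For the appended stage, $\mu_{N-1}\|f'_{N-1}\|^2\lesssim\eps N^{-4}(Y^2+\|\z_0\|^2+\|\bar c^+\|^2)\lesssim\eps\Dh$. Hence
\begin{equation}\label{eq:s4}
\|f'\|_{\tilde\mu}^2\le\|f^+\|_\mu^2+C\eps\Dh .
\end{equation}

\emph{Step 5: conclusion.} Combine \eqref{eq:iter}--\eqref{eq:s4}. The terms in $\bar c_0^+$ cancel, and every term of $\D$ appears with a negative coefficient independent of $\eps$ and $N$. Thus $V'\le V-\sigma\D+C\sqrt\eps\,\D+CE$, and the third term is absorbed by the second for small $\eps$.

The bounds \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4} also give $V'\lesssim N\D+E$. Here we use $h\lesssim N$, $\mu\lesssim Na$, $f^+=e-v+q$ and $\|x'\|\lesssim\|\z_0\|$. Spending half of the dissipation on this bound gives $(1+\sigma/N)V'+\sigma\D\le V+CE$. This implies \eqref{eq:diss} after decreasing $\sigma$.
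\end{proof}

Summing \eqref{eq:diss} without and with discounting gives
\begin{equation}\label{eq:sums}
\sum_{t<T}\D_t\le C_\eps\Big(\Delta_0^2+\frac{TY^2}{N^2}\Big),\qquad
\sum_{k\le t}e^{-\sigma(t-k)/N}\D_k\le C_\eps\Big(e^{-\sigma t/N}\Delta_0^2+\frac{Y^2}N\Big).
\end{equation}
The constraint violation is smaller than the pointwise error that \eqref{eq:sums} allows. The reason is that the residual is already small in the far half of the horizon, and barely grows on its way to the first stage.

\begin{theorem}\label{thm:res}
Let Assumptions \ref{as:1}--\ref{as:2} hold and $w=0$. At every time $t$,
\[
\|s_0\|^2\le C_\eps\big(e^{-\sigma t/N}\Delta_0^2+Y^2/N^2\big).
\]
\end{theorem}
\begin{proof}
Let $\psi_i=\theta_i\tau_i^5$ and $b_i=\psi_i/\rho_i$ for $i\le N-2$, and let both weights vanish for $i\ge N-1$. We first prove a general estimate. Suppose that $e=-\Pi d$ and that, for some vectors $\alpha$ and $j$,
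\begin{equation}\label{eq:form}
s_i=\alpha_i+e_i,\qquad d_i=\rho_is_i-\rho_{i+1}j_i\qquad(i\le N-2).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|s\|_\psi^2\le\Big(1+\frac{C\eps}N\Big)\big(\|\alpha\|_\psi^2+\|j\|_\psi^2\big)+\frac{C}{\eps N^4}\big(\|d_{N-1}\|^2+\|d_N\|^2\big).
\end{equation}
Put $p=e+d$. Insert $\rho_is_i=p_i-e_i+\rho_{i+1}j_i$ into the inner product in $\|s_i\|^2=\|\alpha_i\|^2+2\ip{e_i}{s_i}-\|e_i\|^2$. For small $\eps$, \eqref{eq:rhofacts} gives $(\rho_{i+1}/\rho_i)^2\le1+1/\rho_i$. Young's inequality then yields
\[
\|s\|_\psi^2\le\|\alpha\|_\psi^2+\|j\|_\psi^2-\|e\|_b^2+2\ip{be}{(I-\Pi)d}.
\]
Let $\pi^2=\tau^3/(\eps\chi)$ and $\hat\pi^2=\tau/(\eps\chi^2N)$. Since $|\nabla\chi|\le2(\chi/N)^{1/2}$ and $\chi\lesssim N$, we have $|\nabla b|\lesssim\pi\hat\pi$. For $i\le N-2$, $\pi_i^2\asymp b_i$. For $i\ge N-1$, $\pi_i^2\asymp\hat\pi_i^2\asymp1/(\eps N^4)$. Thus $\|\pi e\|\lesssim\|e\|_b+\|\hat\pi d\|$ by Lemma~\ref{lem:loc}(a), and Lemma~\ref{lem:loc}(c) gives
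\[
2\ip{be}{(I-\Pi)d}-\|e\|_b^2\lesssim\|\hat\pi d\|^2\lesssim\frac\eps N\big(\|s\|_\psi^2+\|j\|_\psi^2\big)+\frac{\|d_{N-1}\|^2+\|d_N\|^2}{\eps N^4}.
\]
Rearranging proves \eqref{eq:claim}.

Let $W_t$ be the value of $\|s\|_\psi^2$ at time $t$. At $t=0$, \eqref{eq:errplan} has the form \eqref{eq:form} in error coordinates, with $d=\y+\rho s-o$, $\alpha=\Phi x-\rr$ and $j_i=-\y_i/\rho_{i+1}$. We have $\psi_i/\rho_{i+1}^2\le C_\eps$ and $\rho_{N-1}\lesssim\eps/N$, and \eqref{eq:Dlow} bounds $s_{N-1}$. Hence
\[
W_0\le C_\eps(\Delta_0^2+\D_0/N^2+Y^2/N^4).
\]

For the passage from $t$ to $t+1$, use the original coordinates and put $d=\y'+\rho s'-S(\y+\rho s)$. By \eqref{eq:plan} and \eqref{eq:shift}, $\z_i'=\z_{i+1}-(\Pi d)_i$ for $i\le N-2$. So $s'$ satisfies \eqref{eq:form} with $\alpha_i=v_{i+1}$ and $j_i=s_{i+1}-v_{i+1}$. Moreover $d_N=0$ and $\|d_{N-1}\|\le CY+\rho_{N-1}\|s'_{N-1}\|$. By \eqref{eq:firm},
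\[
\|\alpha\|_\psi^2+\|j\|_\psi^2\le\sum_{i=1}^{N-1}\psi_{i-1}\|s_i\|^2\le e^{-6/N}W_t+C_\eps\D_t/N .
\]
For the last step, note that $\psi_{i-1}/\psi_i\le e^{-16/N}(1+2/N)^5\le e^{-6/N}$ when $i<N/2$. When $i\ge N/2$, we have $\psi_{i-1}-e^{-6/N}\psi_i\lesssim\tau_i^4/N$, and \eqref{eq:Dlow} applies. For small $\eps$, \eqref{eq:claim} now gives
\[
W_{t+1}\le e^{-5/N}W_t+C_\eps(\D_t+\D_{t+1})/N+C_\eps Y^2/N^4 .
\]
Iterate this and use the second bound in \eqref{eq:sums}, with $\sigma\le5$. The result follows because $\|s_0\|^2\le W_t$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every stabilizable $(A,B)$ there are $\eps_0,\sigma>0$ with the following property. Let $0<\eps\le\eps_0$, let $N\ge2$, and let Assumptions \ref{as:1}--\ref{as:2} hold. Then the closed loop of \eqref{eq:sys} with the single-iteration scheme \eqref{eq:rho}--\eqref{eq:warm} satisfies, for all $t\ge0$ and $T\ge1$,
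\begin{align}
\Big(\frac1T\sum_{t<T}\|z_t-z_t^\star\|^2\Big)^{1/2}&\le C_\eps\Big(\frac{\Delta_0}{\sqrt T}+\frac YN+\bar w\Big),\label{eq:rms}\\
\|z_t-z_t^\star\|&\le C_\eps\Big(e^{-\sigma t/N}\Delta_0+\frac Y{\sqrt N}+\bar w\Big),\label{eq:peak}\\
\dist(z_t,\dom g_t)&\le C_\eps\Big(e^{-\sigma t/N}\Delta_0+\frac YN+\bar w\Big).\label{eq:viol}
\end{align}
The constant $C_\eps$ depends only on $A$, $B$ and $\eps$. If $B\neq0$, no deterministic controller with preview $N$ improves the orders $Y/N$ in \eqref{eq:rms} and $Y/\sqrt N$ in \eqref{eq:peak}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:iss}, the disturbance changes each $z_t$ by at most $C\bar w$, so we may take $w=0$. Then \eqref{eq:rms} and \eqref{eq:peak} follow from \eqref{eq:Dlow} and \eqref{eq:sums}. Since $z_t-s_0=\rr_0\in\dom g_t$, Theorem~\ref{thm:res} gives \eqref{eq:viol}. The last claim is Proposition~\ref{prop:lower}.
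\end{proof}

\begin{corollary}\label{cor:reg}
Consider \eqref{eq:track} under Assumption~\ref{as:1}, with $z_t^{\rm ref}=0\in\Z_t$ for all $t$ and $w=0$. For every $N\ge2$, the origin of the system-optimizer dynamics in $(x,\rr,\y)$ is exponentially stable from all plant states and all admissible optimizer states.
\end{corollary}
\begin{proof}
Assumption~\ref{as:2} holds with $z^\star=0$, $\lambda=0$ and $Y=0$. By \eqref{eq:diss}, $V_t+\D_t\le C_\eps e^{-\sigma t/N}\Delta_0^2$. For fixed $N$, $V_t$ controls $x$, $\bar c$, $\rr-\bar z$ and $\y-\bar y$. Each block of $\bar y$ is a sum of increments $\beta_i\eta_i$ from the last $N$ time steps, and these are controlled by $\D$.
\end{proof}

The transient in Theorem~\ref{thm:main} can be removed by a short computation before the plant starts.

\begin{corollary}\label{cor:warm}
Suppose in Theorem~\ref{thm:main} that $x_0^\star=x_0$. From $x_0$ and $g_0,\dots,g_{N-1}$, one can compute with $N+1$ iterations an initial optimizer state for which \eqref{eq:peak}, \eqref{eq:viol} and, for $T\ge N$, \eqref{eq:rms} hold without the terms in $\Delta_0$.
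\end{corollary}
\begin{proof}
Let $z^K$ be the trajectory from $x_0$ under $u=-Kx$. Subtract it from all primal variables, and replace $g_t$ by $g_t(\cdot+z_t^K)$. By \eqref{eq:plan}, the iteration is unchanged. The appended pairs keep the three properties listed after \eqref{eq:errplan}, because $\|z_t^K\|\lesssim Y$. The Riccati equation gives $z_t^K=(Px^K_t-A^\top Px^K_{t+1},-B^\top Px^K_{t+1})$. So Assumption~\ref{as:2} holds for the translated problem with costates $\lambda_t-Px_t^K$ and bound $CY$. We may therefore assume $x_0=x_0^\star=0$.

For $t<0$, set $g_t=\mathbb I_{\{0\}}$, $z_t^\star=0$ and $\lambda_t=0$. Then \eqref{eq:kkt} still holds, and $y_t^\star=0$ for $t\le-2$. Simulate the undisturbed closed loop from time $-N-1$ with all variables zero, so that its initial error vanishes. Use the optimizer state it reaches at time $0$.

Theorem~\ref{thm:main} applies to this simulation and to its undisturbed continuation. In particular, \eqref{eq:viol} gives $\|z_{-1}\|\le C_\eps Y/N$. The simulated state at time $0$ is thus within $C_\eps Y/N$ of the true state. By Theorem~\ref{thm:iss}, the true solution stays within $C_\eps(Y/N+\bar w)$ of the continuation.
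\end{proof}

\begin{corollary}\label{cor:hard}
Assume the hypotheses of Lemma~\ref{lem:slater}. There are $C_1,C_2$, depending only on $A,B,\eps,D,\delta$, such that the following holds whenever $\delta_N:=C_1(1/N+\bar w)\le\delta/2$. Run the scheme on the tightened sets
\[
\hat\Z_t=\{z:\ z+\xi\in\Z_t\text{ whenever }\|\xi\|\le\delta_N\},
\]
initialized as in Corollary~\ref{cor:warm}. Then $z_t\in\Z_t$ for all $t\ge0$. Moreover, with $z^\star$ the optimum of the original problem,
\[
\frac1T\sum_{t<T}\big(L_t(z_t)-L_t(z_t^\star)\big)\le C_2\Big(\frac1N+\bar w\Big)\qquad(T\ge N).
\]
\end{corollary}
\begin{proof}
The tightened problem satisfies the hypotheses of Lemma~\ref{lem:slater} with margin $\delta/2$. So it has an optimum $\hat z^\star$ with $Y\lesssim D^3/\delta^2$, independently of $\delta_N$. For large enough $C_1$, Corollary~\ref{cor:warm} gives $\dist(z_t,\hat\Z_t)\le\delta_N$, and hence $z_t\in\Z_t$.

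The trajectory $z^\star+(\delta_N/\delta)(z^\circ-z^\star)$ lies in the tightened sets and within $2D\delta_N/\delta$ of $z^\star$. By Lemma~\ref{lem:opt}, the cost of $\hat z^\star$ over $T$ steps exceeds the cost of this trajectory by at most $CY^2$. Since $L_t$ is $2D$-Lipschitz on $\Z_t$, the claim follows from \eqref{eq:rms} applied to $\hat z^\star$.
\end{proof}

\section{Example and Discussion}
Consider the double integrator of \cite{source}, with $\mathcal X=[-5,5]^2$, $\mathcal U=[-0.5,0.5]$, $Q=I$ and $R=10$. The estimate reported there for $N=3$ is $\ell^\star=85$. The cost weights are diagonal, so step \eqref{eq:prox} clips each coordinate. Corollary~\ref{cor:reg} gives exponential stability with $\ell=1$ for every $N\ge2$. Now let $x_0$ be an interior point of the set of states from which the constraints can be met forever. Shrinking a feasible trajectory from a slightly larger multiple of $x_0$ gives the margin required in Lemma~\ref{lem:slater}. For all large $N$, Corollaries~\ref{cor:reg} and~\ref{cor:hard} then give convergence to the origin with no constraint violation.

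Stability and constraint satisfaction are separate statements here. The applied input comes from the LQR step, so it can violate its bounds after a poor initialization or a large disturbance. For exponentially unstable plants with bounded input sets, every globally stabilizing law must allow this. If the actuator saturates physically, our guarantees are those of Corollary~\ref{cor:hard}, under which saturation never occurs.

The optimality claim concerns the worst-case orders in \eqref{eq:rms} and \eqref{eq:peak} over the class of Assumption~\ref{as:2}. On problems with exponentially decaying sensitivity, exact MPC has better bounds \cite{lin}. We do not claim that \eqref{eq:viol} or the cost bound of Corollary~\ref{cor:hard} is sharp. The constants in the proofs, including $\eps_0$, are very conservative, and we report no numerical experiments.

\section{Conclusions}
We showed that constrained linear MPC needs only one ADMM iteration per time step when the warm start is shifted and the penalty follows \eqref{eq:rho}. Each stage of the plan is refined $N$ times before it is applied. These refinements achieve, in order of magnitude, the best worst-case accuracy that a preview of $N$ steps permits, and they enforce hard constraints after a tightening that vanishes with $1/N$ and the disturbance bound. Open directions include sharp constants, inexact previews, delayed exchanges between the two layers, and nonlinear dynamics.

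\appendix
\section{Proof of Lemma~\ref{lem:slater}}\label{app:slater}
Let $z$ minimize $\sum_{t<T}L_t(z_t)$ over trajectories from $x_0$. By Slater's condition, there are normal vectors $\nu_t$ to $\Z_t$ at $z_t$, and costates with $\lambda_T=0$, such that
\[
z_t-z_t^{\rm ref}+\nu_t=(\lambda_t-A^\top\lambda_{t+1},-B^\top\lambda_{t+1}).
\]
Multiplying the right side by $[I,\,-K^\top]$ gives $\lambda_t-A_K^\top\lambda_{t+1}$. Hence, with $\nu_t=0$ for $t\ge T$,
\begin{equation}\label{eq:lam}
\|\lambda_t\|\lesssim D+\sum_{j\ge0}\gamma^j\|\nu_{t+j}\|.
\end{equation}
Let $F_t=\ip{\lambda_t}{x_t-x_t^\circ}$, so that $F_0=F_T=0$. Since $\ip{\nu_t}{z_t-z_t^\circ}\ge\delta\|\nu_t\|$, the identity \eqref{eq:tel} gives
\[
F_t-F_{t+1}\ge\delta\|\nu_t\|-4D^2 .
\]
Fix $t_0$, and take $\alpha\in(0,1]$ with $e^\alpha\le\gamma^{-1/2}$. Multiply by $e^{-\alpha|t-t_0|}$, sum by parts, and use $|F_t|\le2D\|\lambda_t\|$ and \eqref{eq:lam}. For $M=\sum_te^{-\alpha|t-t_0|}\|\nu_t\|$ this gives
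\[
\delta M\lesssim D^2/\alpha+\alpha DM .
\]
Choosing $\alpha$ to be a small multiple of $\delta/D\le1$ yields $\|\nu_{t_0}\|\le M\lesssim D^3/\delta^2$. By \eqref{eq:lam}, the costates obey the same bound, uniformly in $T$. Let $T\to\infty$ along a diagonal subsequence. The graph of each normal cone is closed, so the limit satisfies \eqref{eq:kkt}. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
A controller with a short preview is also a controller with a longer one, so we may assume that $N$ is large. Let $\mathcal V\ne\{0\}$ be the reachable subspace. The map $(x,b)\mapsto(A-I)x+b$ from $\mathcal V\times\operatorname{range}B$ to $\mathcal V$ has a nontrivial kernel. So there is a controlled equilibrium $\bar x\in\mathcal V\setminus\{0\}$. Take shortest trajectories from $0$ to $\bar x$ and from $\bar x$ to $0$, of lengths $n_1$ and $n_2$. Neither has a zero intermediate state.

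Build a trajectory $\zeta$ of length $M=N+2n_1+2n_2$ as follows. Go from $0$ to $\bar x$, rest there for $N+n_1+n_2$ steps, and return to $0$. Then add $\sqrt N$ times the round trip without rest, started at time $n_1$. Writing $\zeta_t^x$ for the state component, for large $N$ we have
\[
\|\zeta\|^2\asymp N,\qquad\|\zeta_{2n_1}\|\asymp\sqrt N,\qquad\|\zeta_{M-1}\|\asymp1,\qquad\|\zeta_t^x\|\ge\sigma\quad(0<t<M).
\]
Let $\Z_t=\mathbb R\zeta_t$, and let $z_t^{\rm ref}=0$ except for $z^{\rm ref}_{M-1}=\pm\zeta_{M-1}$. Put $\alpha=\pm\|\zeta_{M-1}\|^2/\|\zeta\|^2$ and
\[
z_t^\star=\alpha\zeta_t,\qquad\lambda_0=\lambda_M=0,\qquad\lambda_t=-\alpha\Big(\sum_{j<t}\|\zeta_j\|^2\Big)\frac{\zeta_t^x}{\|\zeta_t^x\|^2}\quad(0<t<M).
\]
By \eqref{eq:tel}, $\ip{p_t^\star-z_t^\star+z_t^{\rm ref}}{\zeta_t}=0$ for all $t<M$, which is \eqref{eq:kkt}. Also $\|z_t^\star\|+\|\lambda_t\|\lesssim1$. States and costates vanish at both ends, so such blocks can be concatenated with arbitrary signs.

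At time $2n_1$ of a block, the controller has not seen the sign of that block. The two possible values of $z^\star$ at that time are $2|\alpha|\|\zeta_{2n_1}\|\asymp N^{-1/2}$ apart. Choosing the signs block by block therefore forces an error of at least $\sigma N^{-1/2}$ once in every $M\asymp N$ steps. The construction is homogeneous, so running it with the references scaled by a small multiple of $Y$ proves both bounds. \qed

\section{Details on the Weights in Theorem~\ref{thm:diss}}\label{app:weights}
Neighboring values of each of $h$, $\chi$ and $\tau$ differ by a factor of at most $4$. We also have $|\nabla\tau|+|\nabla\theta|\lesssim1/N\lesssim1/h$. For $1\le i<N$,
\begin{equation}\label{eq:chi}
\frac{\chi_i-\chi_{i-1}}{\chi_{i-1}}=\frac{2i-1}{N+(i-1)^2}\le\frac{2i-1}{i^2-i+2}\le\frac5{h_i},
\end{equation}
where the last step is $3i^2-12i+14\ge0$. The product rule now gives, in order,
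\[
|\nabla\rho|\lesssim\frac{\eps\chi\tau}h,\qquad|\nabla\beta|\lesssim\frac\tau{h^2},\qquad|\nabla(\rho\beta)|\lesssim\frac\eps h,\qquad|\nabla a|\lesssim\frac\tau{h^2},\qquad|\nabla\mu|\lesssim\frac{\eps\tau^2}h .
\]
These bounds also hold at $i=N$, because $\tau_N=1/N$, $\rho_{N-1}\asymp\eps/N$, $\beta_{N-1}\asymp a_{N-1}\asymp N^{-3}$ and $\mu_{N-1}\asymp\eps N^{-4}$.

For $i\le N-2$, the ratio $\mu_{i+1}/\mu_i$ is bounded below by an absolute constant, so $\tilde\mu\ge\sigma_0\mu$. Moreover $\mu_i-\tilde\mu_i\le|\mu_{i+1}-\mu_i|+\mu_{i+1}/h_{i+1}\lesssim\eps a_i$. This proves \eqref{eq:w1}.

For \eqref{eq:w2}, use \eqref{eq:chi}, $\log(h_i/h_{i-1})\le5/(4h_i)$ and $1/N\ge(1-\tau_i)/h_i$. For $1\le i<N$ they give
\[
\log\frac{(1-\beta_i)^2\omega_{i-1}}{\omega_i}\le-2\beta_i-\frac{16}N+\frac{25}{4h_i}\le-\frac{8\tau_i^2+16(1-\tau_i)-25/4}{h_i}\le-\frac1{h_i},
\]
since $8\tau^2+16(1-\tau)=8+8(1-\tau)^2$. Finally, $e^{-1/h_i}\le1-1/(2h_i)$. \qed

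\end{document}
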